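# ON THE GAINS WHICH GIVE ASYMPTOTIC NORMALITY IN STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**1. Summary and introduction.** Lemma 2.1 of Fabian (1968) shows that if the solution of $b_{n+1}=(1-An^{-1})b_n+n^{-1}h_n$ tends to zero for one gain $A>0$, then it does so for every gain. His Theorem 2.2 gives asymptotic normality under conditions on the errors which again do not involve the gain. We ask how far asymptotic normality itself is independent of the gain.

Let $0<\alpha\le1$ and $\beta\ge0$, and put $\beta_+=\beta$ if $\alpha=1$, $\beta_+=0$ otherwise. Let $H$ be a symmetric $k\times k$ matrix with least eigenvalue 1. Fix a sequence of errors $V_n$ with mean zero and bounded second moments, and consider

$$U_1=0,\qquad U_{n+1}=(I-an^{-\alpha}H)U_n+n^{-(\alpha+\beta)/2}V_n.\tag{1.1}$$

Let $G$ be the set of gains $a>\beta_+/2$ for which $n^{\beta/2}U_n$ has a normal limit law, possibly degenerate. Which sets can $G$ be?

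For independent errors $G$ is empty or the whole half-line. For martingale differences the possible sets are exactly the half-line and the sets with

$$\sum_{a\in G}(2a-\beta_+)<\infty.\tag{1.2}$$

For orthogonal errors they are exactly the half-line and the sets with

$$\sum_{a\in G}(2a-\beta_+)/(1+a^2)<\infty.\tag{1.3}$$

For martingale differences, moreover, divergence of the series in (1.2) is equivalent to the full conclusion of Fabian's theorem, and also to a weak law of large numbers for $V_nV_n'$. These are Theorems 2.6 and 3.4. Thus, if $\alpha=\beta=1$ and the errors are martingale differences, normality at the gains $1,2,4,8,\dots$, or at the gains $\frac12+j^{-1}$, implies normality at all gains. Normality at the gains $\frac12+j^{-2}$ does not.

The later normality theorems known to us, such as those of Walk (1977), Fort (2015) and Zhang (2016), give sufficient conditions. Necessary and sufficient conditions on the errors are known for pathwise rates of convergence (Chong, Wang and Kulkarni (1999)). For martingales, convergence of sums of squares is known to be necessary in the *functional* central limit theorem (Gänssler and Häusler (1979), Jacod and Shiryaev (2003)). Here no joint limit law is assumed, either for two times or for two gains.

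The continuous time problem with $k=\alpha=\beta=1$ and the single gain $a=1$ is that of "fake Brownian motions", i.e., non-Brownian martingales with Brownian marginal laws. See Hamza and Klebaner (2007), Albin (2008), Oleszkiewicz (2008), Jourdain and Zhou (2016) and Beiglböck, Lowther, Pammer and Schachermayer (2021). Theorem 4.3 determines for which sets of gains such imitation is possible. Both series above also occur in Alili and Wu (2014), in a different, purely Gaussian problem. There (1.3) decides the existence of a linear transform of Brownian motion, and (1.2) its semimartingale property.

A prime denotes transposition, $\|\ \|$ the Euclidean or operator norm, and $\|\ \|_p$ the norm in $L^p(\Omega)$. The letters $c,C$ denote positive constants. A sum of uncountably many positive terms is infinite. We take $H$ diagonal with $H^{(11)}=1$, which only requires a rotation, and write

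$$\delta_n=n^{-\alpha},\qquad t_1=0,\qquad t_{n+1}=t_n+\delta_n.$$

By Chung's lemma we mean that $0\le b_{n+1}\le(1-c\delta_n)b_n+o(\delta_n)$ implies $b_n\to0$.

**2. The result.**

2.1. DEFINITIONS. Random vectors $V_n$ in $R^k$ are *orthogonal errors* if $EV_n=0$, $\sup E\|V_n\|^2<\infty$ and $EV_mV_n'=0$ for $m\ne n$. They are *martingale errors* if, in addition, $V_n$ is $\mathfrak F_{n+1}$-measurable and $E_{\mathfrak F_n}V_n=0$ for a non-decreasing sequence of $\sigma$-fields $\mathfrak F_n$.

A *Fabian recursion* is a relation

$$U_{n+1}=(I-n^{-\alpha}\Gamma_n)U_n+n^{-(\alpha+\beta)/2}\Phi_nV_n+n^{-\alpha-\beta/2}T_n\tag{2.1.1}$$

in which $\Gamma_n\to\Gamma$ and $\Phi_n\to\Phi$ almost surely, and $T_n\to T$ almost surely or in mean. The limits are non-random and $\Lambda=\Gamma-\frac12\beta_+I$ is symmetric and positive definite. The matrix $\Phi_n$ is non-random or, for martingale errors, $\mathfrak F_n$-measurable.

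2.2. NOISES. A *noise* is an $R^k$-valued process $M_t$, $t\in R$, with $M_0=0$, mean zero, and

$$E\Big(\int f'\,dM\Big)^2\le C\int\|f(u)\|^2\,du\tag{2.2.1}$$

for all step functions $f$. The integral extends by continuity to all square integrable $f$. We call $M$ a *martingale noise* if $E(M_t-M_s\mid\mathfrak H_s)=0$ for $s<t$, where $\mathfrak H_s$ is generated by the increments before $s$.

A sequence of noises with a common $C$ has a subsequence whose finite dimensional laws converge to those of a noise, and the integrals then converge jointly in law. To see this, use a diagonal argument at rational times, Fatou's lemma, and the uniform approximation given by (2.2.1).

Orthogonal errors define a noise $S$. It vanishes for $t\le0$, is linear on $[t_n,t_{n+1}]$, and has the increment $\delta_n^{1/2}V_n$ there. A *limit noise* is a limit of $S_{s+\cdot}-S_s$ along a sequence $s\to\infty$.

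For martingale errors every limit noise is a martingale noise. Indeed, for large $s$, an increment of $S$ after $s+u+\epsilon$ is orthogonal to bounded continuous functions of finitely many increments before $s+u$. This passes to the limit by uniform integrability, and we may then let $\epsilon\to0$.

For a noise $M$ and $\operatorname{Re}z>0$ put

$$\Lambda(z)=zH+\tfrac12\beta_+(H-I),\qquad X_t(z)=\int_{-\infty}^te^{-\Lambda(z)(t-u)}\,dM_u.$$

The matrix $\Lambda$ of (1.1) is $\Lambda(a-\beta_+/2)$. Comparison of the integrands gives

$$M_t-M_s=X_t(z)-X_s(z)+\Lambda(z)\int_s^tX_u(z)\,du,\tag{2.2.2}$$

$$X_t(z)=X_t(\mu)+(\mu-z)H\int_0^\infty e^{-\Lambda(z)u}X_{t-u}(\mu)\,du.\tag{2.2.3}$$

A number $\lambda>0$ is *good* for a family of noises if $X_t(\lambda)$ has one and the same normal law for all $t$ and all members of the family.

2.3. LEMMA. *For every Fabian recursion, $n^{\beta/2}U_n-\Lambda^{-1}T-Z_n\to0$ in probability, where*

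$$Z_n=\int_{-\infty}^{t_n}e^{-\Lambda(t_n-u)}\Phi\,dS_u.$$

*Further, $a\in G$ if and only if $a-\beta_+/2$ is good for the family of limit noises.*

PROOF. The first part follows Fabian's reduction. The vectors $Y_n=(n-1)^{\beta/2}U_n$, $n\ge2$, satisfy

$$Y_{n+1}=(I-\delta_n\Lambda_n)Y_n+\delta_n^{1/2}\Phi_nV_n+\delta_nT_n$$

with $\Lambda_n\to\Lambda$ almost surely. By Egorov's theorem, after a change on an event of arbitrarily small probability, $Y_2$ is bounded and $\|\Lambda_n-\Lambda\|$, $\|\Phi_n-\Phi\|$, $E\|T_n-T\|$ are bounded by numbers $\epsilon_n\to0$. The change replaces $\Phi_n$ by $\Phi$ when its bound fails, and so preserves measurability.

The $Z_n$ are bounded in $L^2$ and

$$Z_{n+1}=(I-\delta_n\Lambda+O(\delta_n^2))Z_n+\delta_n^{1/2}\Psi_nV_n$$

with non-random coefficients and $\Psi_n\to\Phi$. Let $R_2=0$ and $R_{n+1}=(I-\delta_n\Lambda)R_n+\delta_n^{1/2}(\Phi_n-\Psi_n)V_n$. The two terms are orthogonal, so $E\|R_n\|^2\to0$ by Chung's lemma. For $\Delta_n=Y_n-\Lambda^{-1}T-Z_n-R_n$ we have

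$$\Delta_{n+1}=(I-\delta_n\Lambda_n)\Delta_n+\delta_n(\Lambda-\Lambda_n)(\Lambda^{-1}T+Z_n+R_n)+O(\delta_n^2)Z_n+\delta_n(T_n-T).$$

Chung's lemma gives $E\|\Delta_n\|\to0$, and the first assertion follows.

For the noise $S$, the map $s\mapsto X_s(\lambda)$ is uniformly continuous into $L^2$. Hence $a\in G$ if and only if $X_s(a-\beta_+/2)$ has a normal limit law as $s\to\infty$. The second assertion now follows from the compactness noted in 2.2.

2.4. LEMMA. *If the numbers which are good for a family of noises satisfy $\sum\lambda/(1+\lambda^2)=\infty$, then every $\lambda>0$ is good.*

PROOF. Fix a good $\mu$. The map $t\mapsto X_t(\mu)$ is continuous in $L^2$ and bounded in every $L^p$, $p<\infty$. It is therefore continuous in every such $L^p$. By (2.2.3), $z\mapsto X_t(z)$ is holomorphic with values in $L^p$, and

$$\|X_t(z)\|_p\le C_p(1+|z|)/\operatorname{Re}z.$$

Thus one good number supplies all moments at all other gains.

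Let $F(z)$ be a joint cumulant of order $r\ge3$ of the coordinates of $X_t(z)$. Alternatively, let $r=2$ and let $F(z)$ be the difference between the values of an entry of $EX_t(z)X_t(z)'$ for two choices of $t$ and of the noise. No complex conjugates are taken. In either case $F$ is holomorphic, vanishes at the good numbers, and

$$|F(z)|\le C[(1+|z|)/\operatorname{Re}z]^r.$$

We show that $F\equiv0$; compare Shapiro and Shields (1962).

The functions $z^{-2r}F(z)$ and $z^{-2r}F(1/z)$ are bounded in $\operatorname{Re}z>1$. If $F\not\equiv0$, Blaschke's condition in this half-plane shows that the positive zeros of $F$ satisfy $\sum_{\lambda>2}\lambda^{-1}<\infty$ and $\sum_{\lambda<1/2}\lambda<\infty$. There are only finitely many zeros in $[\frac12,2]$. This contradicts the hypothesis.

So, for every $\lambda>0$, all the vectors $X_t(\lambda)$ have the moments of one normal law, and these moments determine the law.

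2.5. LEMMA. *If the numbers which are good for a martingale noise $M$ satisfy $\sum\lambda=\infty$, then $M$ is a Brownian motion. Its covariance per unit time is $\Sigma=\Lambda(\mu)K+K\Lambda(\mu)$, where $\mu$ is any good number and $K$ is the covariance of $X_t(\mu)$.*

PROOF. The good numbers are unbounded, since otherwise Lemma 2.4 would apply and all numbers would be good. Below, $\lambda\ge1$ is good and the constants do not depend on $\lambda$. We shall determine the quadratic variation from fourth moments, a device used by Föllmer, Wu and Yor (2000) when joint laws at several times are given.

By orthogonality and (2.2.1), the covariance of $M_t-M_s$ is $\int_s^t\Sigma(u)\,du$ for a bounded function $\Sigma(u)$. The covariance of $X_t(\mu)$ is constant, and its derivative is $\Sigma(t)-\Lambda(\mu)K-K\Lambda(\mu)$. Hence $\Sigma(t)=\Sigma$ almost everywhere.

It follows that $E\|X_t(\lambda)\|^2\le C/\lambda$ and, by normality, that $\|X_t(\lambda)\|_4\le C\lambda^{-1/2}$. From (2.2.2),

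$$\|M_t-M_s\|_4\le C\lambda^{-1/2}\qquad\text{if }0\le t-s\le1/\lambda.$$

Given any $s<t$, take $\lambda\ge1/(t-s)$ and divide $[s,t]$ into at most $2\lambda(t-s)$ intervals of length at most $1/\lambda$. The inequalities of Burkholder and Minkowski give $\|M_t-M_s\|_4^2\le C(t-s)$.

Thus $M$ has a continuous version, by Kolmogorov's criterion. Its matrix quadratic variation $Q$ satisfies $\|Q_t-Q_s\|_2\le C(t-s)$, by the Burkholder–Davis–Gundy inequality. A Lipschitz map of $R$ into a Hilbert space is differentiable almost everywhere and is the integral of its derivative. Fix a point $t$ at which $Q$ has a derivative $q$ in $L^2$. Then $Eq=\Sigma$. By Lévy's characterization of Brownian motion, it suffices to show that $q$ is non-random.

Fix $v\in R^k$ and consider the continuous martingale

$$N_s=\lambda^{1/2}\int_{-\infty}^sv'e^{-\Lambda(\lambda)(t-u)}\,dM_u,\qquad s\le t,$$

with quadratic variation $B_s$. Its final value $N_t=\lambda^{1/2}v'X_t(\lambda)$ is normal. With $\kappa_{ij}=\Lambda(\lambda)^{(ii)}+\Lambda(\lambda)^{(jj)}$,

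$$B_t=\sum_{i,j}v_iv_j\,\lambda\kappa_{ij}\int_0^\infty e^{-\kappa_{ij}u}(Q_t-Q_{t-u})^{(ij)}\,du.$$

Therefore, as $\lambda\to\infty$,

$$B_t\to p=\sum_{i,j}v_iv_jq^{(ij)}/(H^{(ii)}+H^{(jj)})\qquad\text{in }L^2.\tag{2.5.1}$$

Since $N_t$ has all moments, $N^2-B$ and $N^4-6N^2B+3B^2$ are martingales with mean zero. Together with $EN_t^4=3(EN_t^2)^2$, this gives

$$(EB_t)^2=EB_t^2+2E(N_t^2-B_t)B_t.\tag{2.5.2}$$

The variables $N_t^2-B_t$ are bounded in $L^2$. If $s<t$ and $w$ is bounded and $\mathfrak H_s$-measurable, then

$$|Ew(N_t^2-B_t)|=|Ew(N_s^2-B_s)|\le2\sup|w|\,EN_s^2\to0.$$

The variable $p$ is an $L^2$ limit of such $w$, because $q=\lim_{u\downarrow0}(Q_{t-u}-Q_{t-2u})/u$. By (2.5.1) the last term in (2.5.2) therefore tends to zero, and $(Ep)^2=Ep^2$. So $p$ is non-random for every $v$, and the symmetric matrix $q$ is non-random.

2.6. THEOREM. *For orthogonal errors, either $G=(\beta_+/2,\infty)$ or (1.3) holds. For martingale errors the following conditions are equivalent.*

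(a) $\sum_{a\in G}(2a-\beta_+)=\infty$.

(b) $G=(\beta_+/2,\infty)$.

(c) *There is a non-random $\Sigma$ such that, for every $r>0$,*

$$n^{-\alpha}\sum_{n<j\le n+rn^\alpha}V_jV_j'\to r\Sigma\qquad\text{in probability}.\tag{2.6.1}$$

(d) *There is a non-random $\Sigma$ such that, for every Fabian recursion with these errors, $n^{\beta/2}U_n$ is asymptotically normal with mean $\Lambda^{-1}T$ and covariance $\int_0^\infty e^{-\Lambda u}\Phi\Sigma\Phi'e^{-\Lambda u}\,du$.*

*The matrices $\Sigma$ in* (c) *and* (d) *are the same. If $\alpha=1$, condition* (c) *is equivalent to $n^{-1}\sum_{j\le n}V_jV_j'\to\Sigma$ in probability.*

PROOF. The first assertion follows from Lemmas 2.3 and 2.4.

Changing the weights in $\sum w_j(V_jV_j'-\Sigma)$ to $\tilde w_j$ changes the sum by at most $C\sum|w_j-\tilde w_j|$ in mean. Cutting the range of summation into a fixed number of pieces, on each of which $\delta_j$ is nearly constant, therefore shows that (c) is equivalent to

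$$\sum_{s<t_j\le s+r}\delta_jV_jV_j'\to r\Sigma\quad\text{in probability as }s\to\infty,\text{ for every }r>0.\tag{2.6.2}$$

The assertion for $\alpha=1$ follows in one direction by subtraction, and in the other by discarding the terms $j\le\epsilon n$.

Assume (a). By Lemmas 2.3 and 2.5 all limit noises are Brownian motions with the same $\Sigma$. For $v\in R^k$ consider the martingales

$$r\mapsto\sum_{s<t_j\le s+r}\delta_j^{1/2}v'V_j.$$

For each $r$ they are bounded in $L^2$ and differ from $v'(S_{s+r}-S_s)$ by $o(1)$ in $L^2$. Their finite dimensional laws thus converge to those of a Brownian motion with variance $v'\Sigma v$ per unit time.

We use two known results. Martingales which are uniformly integrable at each time, and whose finite dimensional laws converge to those of a continuous process, converge in the Skorohod space (Aldous (1989), Proposition 1.2). If martingales converge in that space, and their largest jumps on each finite interval are bounded in mean, then their quadratic variations converge in law to that of the limit (Jacod and Shiryaev (2003), Corollary VI.6.30). Here the condition on the jumps holds because the sum of their squares has bounded expectation. This proves (2.6.2), by polarization, and hence (c).

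Assume (c). For a step function $f$, the martingale differences $D_j=\delta_j^{1/2}f(t_j-s)'V_j$ satisfy $\sum D_j^2\to\sigma^2=\int f'\Sigma f$ in probability. Also $\max|D_j|$ is bounded in $L^2$. It tends to zero in probability, as is seen by covering the support of $f$ with short intervals and using (2.6.2).

These three properties imply that $\sum D_j$ is asymptotically normal $(0,\sigma^2)$ (McLeish (1974), Theorem 2.3; for $\sigma=0$, append independent normal terms to each row). So every limit noise is a Brownian motion with covariance $\Sigma$, and Lemma 2.3 gives (d) with this $\Sigma$. Finally, (d) implies (b), and (b) implies (a).

2.7. REMARK. For independent errors one gain suffices, as the classical Lindeberg–Feller theory suggests. A limit noise then has independent increments. If $\lambda$ is good, division of characteristic functions shows that $\int_s^te^{\Lambda(\lambda)u}\,dM_u$ is normal for all $s<t$. Hence $M$ is Gaussian, with the covariance computed at the beginning of the proof of Lemma 2.5, and every number is good.

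**3. The exceptional sets.** We now construct errors with a prescribed $G$. The noises in this section are one-dimensional, so that $\Lambda(\lambda)=\lambda$.

3.1. NOTATION. Let $J\subset(0,\infty)$ satisfy $\sum_J\lambda/(1+\lambda^2)<\infty$. Let $\Pi$ be the Blaschke product of the right half-plane with zero set $J$, taken real on the real axis. By the Paley–Wiener theorem there is a real function $g$, vanishing on $(0,\infty)$, with $\int g^2=1$ and

$$\hat g(\lambda)=\int g(u)e^{\lambda u}\,du=2^{1/2}\Pi(\lambda)/(1+\lambda).$$

For $\lambda>0$ we thus have $\hat g(\lambda)=0$ if and only if $\lambda\in J$. Let $W$ be a two-sided standard Brownian motion and let $\xi=\int g\,dW$.

A noise $M$ *realizes* $J$ if the following hold.

(i) $E(\int f\,dM)^2=\int f^2$ for all $f$, and $M$ is a Brownian motion on $(-\infty,0]$.

(ii) If $\lambda\in J$, then $X_t(\lambda)$ is normal for every $t$.

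(iii) If $\lambda\notin J$, then $X_t(\lambda)$ is not normal for some $t>0$.

3.2. LEMMA. *If $\sum_J\lambda<\infty$ and $0<\epsilon<1$, then $J$ is realized by a martingale noise such that, for $s<t$ and real $w$,*

$$|E_{\mathfrak H_s}(M_t-M_s)^2-(t-s)|\le\epsilon(t-s),\qquad E_{\mathfrak H_s}e^{w(M_t-M_s)}\le e^{w^2(t-s)}.\tag{3.2.1}$$

PROOF. Take distinct $\lambda_1,\dots,\lambda_m$ in $J$, and put $b_i=(2\lambda_i)^{1/2}$ and $\ell=\|b\|$. Let $A$ be lower triangular, with $A^{(ii)}=\lambda_i$ and $A^{(ij)}=b_ib_j$ for $j<i$. Then

$$A+A'=bb',\qquad \|A\|\le\ell^2\le2\sum_J\lambda.\tag{3.2.2}$$

The first relation gives $\int_0^\infty e^{-Au}bb'e^{-A'u}\,du=I$. The coordinates of $e^{-Au}b$ are therefore an orthonormal basis of the span of the functions $e^{-\lambda_iu}$; it is the classical Takenaka–Malmquist basis. Hence, for any noise, each $X_t(\lambda_i)$ is a fixed linear function of

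$$Y_t=\int_{-\infty}^te^{-A(t-u)}b\,dM_u.$$

We shall make the variance of $dM$ random while keeping $Y_t$ normal. The use of an auxiliary angle is suggested by Oleszkiewicz (2008).

Put $M=W$ on $(-\infty,0]$. Then $Y_0$ is standard normal and independent of $\xi$. With $\varphi$ the standard normal density, let $\eta_0=\pi\int_\xi^\infty\varphi$. This variable is uniform on $(0,\pi)$ and independent of $Y_0$. Choose an infinitely differentiable $\psi$ with compact support, $0\le\psi\le\epsilon$ and $\psi(0)>0$. Put $\chi=\varphi^{-1}d^2(\psi\varphi)/dx^2$. For $t\ge0$ solve

$$\begin{aligned}dY&=-AY\,dt+b\,dM,&\qquad dM&=q^{1/2}\,dW,\\ d\eta&=\tfrac12\ell^2\chi(\zeta)\sin\eta\,dt,&\qquad q&=1+\psi(\zeta)\cos\eta,\end{aligned}\tag{3.2.3}$$

where $\zeta=b'Y/\ell$. If $J$ is empty, simply put $\zeta=0$ and $\eta_t=\eta_0$. The coefficients are smooth with bounded derivatives. Since $|q-1|\le\epsilon$, $M$ is a martingale noise satisfying (3.2.1).

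We claim that the law $\rho$ of $(Y_0,\eta_0)$ is invariant. With $\partial_b$ the derivative along $b$, the generator is

$$\mathcal L=\big[-(Ay)'\nabla_y+\tfrac12\partial_b^2\big]+\tfrac12\psi(\zeta)\cos\eta\;\partial_b^2+\tfrac12\ell^2\chi(\zeta)\sin\eta\;\partial_\eta.$$

Let $F$ have bounded continuous first and second derivatives. The bracket contributes zero to $\int\mathcal LF\,d\rho$, because $A+A'=bb'$. After two integrations by parts along $b$, the second term contributes

$$\tfrac12\ell^2\int\chi(\zeta)\cos\eta\;F\,d\rho.$$

After one integration by parts in $\eta$, the third term contributes the negative of this, since $\sin0=\sin\pi=0$. Thus $\int\mathcal LF\,d\rho=0$.

Let $P_t$ be the transition semigroup and let $F$ be smooth with compact support. Then $P_tF$ has bounded continuous first and second derivatives, locally uniformly in $t$, and solves Kolmogorov's backward equation. So $\int P_tF\,d\rho$ is constant, which proves the claim. Consequently $Eq_t=1$, which gives (i), and (ii) holds for $\lambda_1,\dots,\lambda_m$.

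Now fix any $\lambda>0$ and write $X_t=X_t(\lambda)$. By Itô's formula,

$$EX_t^3=3\int_0^te^{-3\lambda(t-u)}E(X_uq_u)\,du,\qquad t\ge0.$$

The pair $(X_0-\hat g(\lambda)\xi,\,Y_0)$ is independent of $\xi$, and $E\cos\eta_0=0$. Hence

$$E(X_0q_0)=c_0\hat g(\lambda),\qquad c_0=E\psi(\zeta_0)\,E(\xi\cos\eta_0).$$

Here $c_0>0$, since $\cos\eta_0$ is strictly increasing in $\xi$, and $c_0$ is the same for all $m\ge1$. For $0\le u\le1$,

$$\|X_u-X_0\|_2\le Cu^{1/2},\qquad\|\zeta_u-\zeta_0\|_2\le\|A\|u+\ell u^{1/2},\qquad|\eta_u-\eta_0|\le C\ell^2u.$$

By (3.2.2) these bounds are uniform in $m$; this is where $\sum_J\lambda<\infty$ is used. Therefore

$$|EX_t^3-3c_0\hat g(\lambda)t|\le Ct^{3/2},\qquad0\le t\le1,\tag{3.2.4}$$

with $C$ independent of $m$. This gives (iii) and finishes the proof for finite $J$.

For infinite $J$, enumerate it, let $m\to\infty$, and take a convergent subsequence of the noises. They all satisfy $E\exp\int f\,dM\le\exp\int f^2$, so ordinary and exponential moments converge. Properties (i), (ii) and (3.2.4) pass to the limit. So do the martingale property and (3.2.1), when tested against non-negative bounded continuous functions of past increments.

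3.3. LEMMA. *Every $J$ with $\sum_J\lambda/(1+\lambda^2)<\infty$ is realized by a noise.*

PROOF. Let $\xi_+=|\xi|\operatorname{sign}W_1$. It is standard normal and uncorrelated with $\xi$. For a square integrable $f$ write $x=\int fg$ and $y=\int_0^1f$, and define

$$\int f\,dM=\int f\,dW+y(\xi_+-W_1).$$

This is the sum of $x\xi+y\xi_+$ and an independent normal variable, and (i) holds. The integral is normal if $xy=0$. Its fourth cumulant is $12x^2y^2$, so it is not normal otherwise.

For the integrand of $X_t(\lambda)$ we have $y=0$ if $t\le0$. If $t>0$, then $y>0$ and $x=e^{-\lambda t}\hat g(\lambda)$. This proves (ii) and (iii).

3.4. THEOREM. *Every subset of $(\beta_+/2,\infty)$ satisfying (1.3) is the set $G$ of some orthogonal errors with $EV_nV_n'=I$. If the subset satisfies (1.2) and $0<\epsilon<1$, these can be taken to be martingale errors with*

$$\|E_{\mathfrak F_n}V_nV_n'-I\|\le\epsilon,\qquad E_{\mathfrak F_n}e^{w'V_n}\le e^{\|w\|^2}\quad\text{for all }w\in R^k.\tag{3.4.1}$$

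PROOF. It suffices to treat $k=1$, since the other coordinates may be taken independent and standard normal. Let $J$ be the given set shifted by $-\beta_+/2$. Let $M^1,M^2,\dots$ be independent copies of the noise realizing $J$ in Lemma 3.3, or in Lemma 3.2 for the second assertion.

The intervals $[m^2-m,m^2+m)$, $m\ge1$, partition $[0,\infty)$. Let $\bar M$ vanish for $t\le0$ and have, on the $m$th interval, the increments which $M^m$ has on $[-m,m]$. Put

$$V_n=\delta_n^{-1/2}(\bar M_{t_{n+1}}-\bar M_{t_n}).$$

By (i) these are orthogonal errors with variance 1. In the second case they are martingale errors for the past of $\bar M$ at time $t_n$, and (3.4.1) follows from (3.2.1).

Integration of $f$ against $S$ is integration against $\bar M$ of the averages of $f$ over the intervals $[t_n,t_{n+1}]$. Since $\delta_n\to0$, the variables $X_s(\lambda)$ formed from $S$ and from $\bar M$ differ by $o(1)$ in $L^2$ as $s\to\infty$. Denote the latter by $\bar X_s$. For $|t|\le m$,

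$$\bar X_{m^2+t}=e^{-\lambda(t+m)}\bar X_{m^2-m}+\int_{-m}^te^{-\lambda(t-u)}\,dM^m_u.\tag{3.4.2}$$

For $0\le t\le m$ this differs by $O(e^{-\lambda m})$ in $L^2$ from the variable $X_t(\lambda)$ of $M^m$. If $\lambda\notin J$, then (iii) gives a non-normal limit along a subsequence.

If $\lambda\in J$, the law of $\bar X_{m^2+t}$ tends to the normal law $(0,1/(2\lambda))$, uniformly for $0\le t\le m$. In particular this holds at the ends of the intervals. For $-m\le t\le0$, the integral in (3.4.2) is independent of the first term. By (i) it is normal with variance $(1-e^{-2\lambda(t+m)})/(2\lambda)$. The same limit therefore holds for these $t$ as well. Lemma 2.3 completes the proof.

3.5. REMARK. The errors in (3.4.1) satisfy all of Fabian's conditions except the convergence of the conditional covariances.

Normality can also fail when a limit law exists for every gain. Take a finite non-empty $J$ and form the errors directly from the solution of (3.2.3). Its increments are stationary for $t\ge0$. The only limit noise is then its two-sided extension with stationary increments, so every gain has a limit law. This noise is not a Brownian motion, since $q$ is not constant. Thus $G$ contains $J+\beta_+/2$ but, by Lemma 2.5, satisfies (1.2).

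**4. Examples of application.** In this section $k=\alpha=\beta=1$ and the errors are martingale errors. With $a=1$, (1.1) gives $U_{n+1}=n^{-1}\sum_{j\le n}V_j$. So $1\in G$ means that the errors obey the central limit theorem.

4.1. THE ROBBINS–MONRO PROCEDURE. Let

$$x_{n+1}=x_n-an^{-1}(h(x_n)+V_n),$$

where $h(\theta)=0$, $h$ has derivative $d>0$ at $\theta$, and $2ad>1$. Suppose $x_n\to\theta$ almost surely. Then $x_n-\theta$ satisfies a Fabian recursion with $\Gamma=ad$, $\Phi=-a$ and $T=0$. By Lemma 2.3, $n^{1/2}(x_n-\theta)$ is asymptotically normal if and only if $ad\in G$.

The slope $d$ is usually unknown. By Theorem 2.6, a fixed $a$ gives asymptotic normality for an interval of slopes, however short, if and only if $n^{-1}\sum_{j\le n}V_j^2$ converges in probability to a constant. The central limit theorem for the errors is not enough, because $G=\{1\}$ is possible.

4.2. VENTER'S PROCEDURE. Consider the adaptive procedure of Venter (1967) under the assumptions of Fabian's Theorem 3.2, omitting his condition (3.2.6). That condition is not used in deriving his relation (3.2.7), which is a Fabian recursion with $\Gamma=1$, $\Phi=-d^{-1}$ and $T=0$. The procedure is therefore asymptotically normal if and only if $1\in G$.

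For additive errors with $G=\{1\}$ it is asymptotically normal at every slope. The procedure in 4.1 is so only at $d=1/a$. Estimating the slope thus strictly weakens what is required of the errors.

4.3. THEOREM. *Let $D\subset(\frac12,\infty)$, and let $N_s$, $s\ge0$, be a real martingale with $EN_s^2=s$. Suppose $\int_0^su^{a-1}\,dN_u$ is normal for each $s>0$ and each $a\in D$. If $\sum_D(2a-1)=\infty$, then $N$ is a Brownian motion.*

*If $\sum_D(2a-1)<\infty$, there is a continuous martingale $N$ with $EN_s^2=s$ for which the integral is normal for all $s$ exactly when $a\in D$.*

PROOF. The substitution $dM_t=e^{-t/2}\,dN_{e^t}$ is a correspondence between martingales with $EN_s^2=s$ and martingale noises with $E(\int f\,dM)^2=\int f^2$. With $\lambda=a-\frac12$,

$$\int_0^{e^t}u^{a-1}\,dN_u=e^{\lambda t}X_t(\lambda),$$

and $X_t(\lambda)$ has mean zero and variance $1/(2\lambda)$. The first assertion is now Lemma 2.5 and the second is Lemma 3.2. Continuity follows from (3.2.1) by Kolmogorov's criterion, and at $s=0$ from (i).
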